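# Stable self-consistent points and an unconditional principal subspace theorem

Claude

*Autonomous unpublished manuscript*

**Highlights**

- For spherical normal location mixtures with a smooth, strongly log-concave mixing density, every local minimum of the $k$-means criterion lies in the signal subspace, for $k$ up to a power of the signal-to-noise ratio.
- For a one-dimensional log-concave signal the local minimum is unique for $k$ up to the order of that ratio.
- If the signal density is also continuous, principal points leave the signal line at a sharp asymptotic threshold, before the collinear solution loses stability.

**Abstract**

Principal subspace theorems identify the span of $k$ principal points provided that its dimension is known. We remove this proviso for location mixtures of spherical normal distributions, and we treat all local minima of the $k$-means criterion. If the logarithm of the mixing density has Hessian between two negative multiples of the identity, every local minimum lies exactly in the signal subspace for $k$ up to a power of the signal-to-noise ratio. For any one-dimensional log-concave signal, the criterion has a single local minimum for $k$ up to a multiple of that ratio, and the linear order is sharp for collinearity. The constants in these results depend on the dimension. For continuous one-dimensional log-concave mixing densities we also find the asymptotic threshold at which principal points cease to be collinear. Its constant does not depend on the mixing density and lies between $0.43$ and $0.445$ in every dimension. The collinear solution remains a local minimum up to the larger value $1/2$.

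*AMS subject classifications:* primary 62H30; secondary 62H25

*Keywords:* $k$-means; Local minima; Location mixtures; Log-concavity; Principal points; Skew-normal distribution

## 1. Introduction

A multivariate distribution is often summarized by a few representative points, or by a subspace of low dimension. Principal subspace theorems connect the two summaries, by showing that optimal points lie in a subspace that can be read off from the model. The link is self-consistency [18]. We start with the definitions.

**Definition 1.1.** Let $X$ be a $p$-variate random vector with a positive density and finite second moments, and put
$$D(y_1,\dots,y_k)=E\min_i|X-y_i|^2 .$$
Distinct points $y_1,\dots,y_k$ are *self-consistent* if each is the conditional mean of $X$ over its Voronoi cell. They are *principal points* if they minimize $D$.

**Definition 1.2.** The points are *stable* if they form a local minimum of $D$.

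Principal points are stable, and stable points are distinct and self-consistent. The stable sets matter in practice, because the $k$-means algorithm is a descent method and need not find the global minimum.

We study the location mixture
$$X=\sigma V+Mu,\qquad V\sim N_p(0,I). \tag{1}$$
Here $M$ is $p\times q$ with orthonormal columns, $1\le q<p$, and $u$ is independent of $V$ with a log-concave density $f$. We call $\operatorname{span}(M)$ the signal subspace. For $q=1$, Tarpey and Loperfido [20] show that *if* $k$ principal points lie on a line, then it is the signal line. This leaves open when the hypothesis holds, what happens at other local minima, and what can be said for $q>1$. Our answers are as follows.

1. Suppose $\tau^{-2}I\preceq-\nabla^2\log f\preceq K\tau^{-2}I$. Then every stable set lies in the signal subspace whenever $k\le c(\tau/\sigma)^\eta$, where $c,\eta>0$ depend only on $p$ and $K$ (Theorem 3).
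2. Suppose $q=1$ and $u$ has standard deviation $\tau$. For $k\le c_p\tau/\sigma$ there is exactly one stable set, and it lies on the signal line. For $k\ge C(1+\tau/\sigma)$ no stable set lies on that line (Theorem 5).
3. Suppose $q=1$ and $f$ is continuous, and put $\kappa=\int(f/\sup f)^{1/3}$. As $k\to\infty$, principal points leave the signal line when $k\sigma/\kappa$ crosses a constant $c_*\in(0.43,0.445)$. The collinear solution loses stability only when $k\sigma/\kappa$ crosses $1/2$ (Theorem 9).

Section 2 reviews earlier work. Section 3 proves the results on stable sets, and Section 4 determines the threshold for principal points. Section 5 specializes to normal and skew-normal distributions. Section 6 discusses limitations.

## 2. Prior results

Flury [4] introduced principal points. His computations for bivariate normal distributions give collinear points when the contours are elongated and other patterns when they are not, which raises the question of where the change occurs. Tarpey [17] studied such patterns further. Tarpey, Li and Flury [19] proved that principal points of an elliptical distribution span a leading principal component subspace, without determining its dimension. For Gaussian processes that dimension is the subject of [11].

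For spherical location mixtures, two principal points were treated in [22] and [9]. Matsuura and Kurata [12] allowed any $k$, under an assumption on the dimension of the span. Tarpey and Loperfido [20] considered self-consistent approximations supported by a line and applied their result to the skew-normal distribution. They observed that further constraints seem necessary in higher dimensions. Some constraint is needed even for points: by Lemma 1 of [20], self-consistent sets of every size exist in the orthogonal complement of the signal subspace. Stability is the constraint used here.

A univariate log-concave density has exactly one self-consistent set of each size, by work of Fleischer [3] and Trushkin [21]. Theorem 5 gives a multivariate counterpart for stable sets. In several dimensions even three principal points of the standard normal distribution were identified only recently [6], and spurious local minima are well known for finite mixtures [14].

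Several tools are borrowed. The second derivative of $D$ appears in Pollard [13]. Ritter and Schulten [15] found a related linear instability for self-organizing maps in a thin layer. The proof of Theorem 3 imitates the monotonicity formula for minimal surfaces. The upper bound in Proposition 7 is a duality argument of the kind used in facility location [8].

## 3. Main results

Rotate the coordinates and divide $X$ by $\sigma$. Write $y=(x,z)$, with $x\in\mathbb R^q$ in the signal subspace and $z\in\mathbb R^{p-q}$. The density is then proportional to
$$\rho(y)=g(x)\gamma(z),\qquad g(x)=Ef\big(\sigma(x-V_1)\big),$$
where $\gamma$ is the standard normal density and $V_1\sim N_q(0,I)$. The function $g$ is positive, analytic and log-concave. Put $dP=\rho\,dy$. Multiplying $P$ by a constant does not affect any of our statements.

For distinct points $y_i=(x_i,t_i)$ we use the following notation.

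- $C_i$ is the Voronoi cell, $\mu_i=P(C_i)$, and $E_i$ is conditional expectation on $C_i$.
- $\iota=\iota(y)$ is the index of the nearest point, $v=y-y_\iota$, and $d=|v|$.
- $F_{ij}=C_i\cap C_j$, $dS$ is surface measure weighted by $\rho$, and $w_{ij}=S(F_{ij})/|y_i-y_j|$.

Constants $c,C>0$ may change from line to line and depend only on $p$ unless we say otherwise.

We need three standard facts.

**(F1)** For a centered real log-concave variable, the $L^1$, $L^2$ and $L^3$ norms and the reciprocal of the maximal density agree up to absolute factors [16].

**(F2)** A log-concave density on $\mathbb R^p$ is everywhere at most $e^p$ times its value at its mean [5]. Thus $\sup_{C_i}\rho\le e^p\rho(y_i)$ for self-consistent points.

**(F3)** A real variable $\xi$ has an $n$-point approximation with mean squared error at most $Cn^{-2}(E|\xi|^3)^{2/3}$ (Pierce's lemma [7, Lemma 6.6], after scaling).

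The function $D$ is twice continuously differentiable at distinct points. When the $y_i$ move with velocities $\xi_i$, half of its second derivative is
$$\sum_i\mu_i|\xi_i|^2-\sum_{i<j}\frac1{|y_i-y_j|}\int_{F_{ij}}\big[(y-y_i)\cdot\xi_i-(y-y_j)\cdot\xi_j\big]^2dS. \tag{2}$$
Indeed, the first derivative is $-2\sum_i\int_{C_i}v\cdot\xi_i\,dP$, and the normal velocity of $F_{ij}$ is the bracket divided by $|y_i-y_j|$; compare [13].

Two lemmas prepare the main theorem.

**Lemma 1.** *Self-consistent points satisfy*
$$\mu_it_i=\sum_jw_{ij}(t_i-t_j),\qquad \sum_jw_{ij}|y_i-y_j|^2\le2p\,\mu_i. \tag{3}$$
*If they are stable, then for every unit vector $e$ in the signal subspace,*
$$\int_{\partial C_i}|(y-y_i)\cdot e|\,dS\le\sqrt{2p}\,\mu_i. \tag{4}$$
*If in addition $j\ne i$ and $x_j-x_i=|x_j-x_i|e$, then*
$$E_i|v\cdot e|\le|x_j-x_i|+C/\bar\Phi(|t_j|), \tag{5}$$
*where $\bar\Phi$ is the standard normal tail function.*

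**Proof.** The outer normal of $C_i$ on $F_{ij}$ is $(y_j-y_i)/|y_j-y_i|$. The first relation in (3) follows from $z\rho=-\nabla_z\rho$ and the divergence theorem. Applied to $v\rho$, the same theorem gives
$$\tfrac12\sum_jw_{ij}|y_i-y_j|^2=\mu_i\big(p+E_i[v\cdot\nabla\log\rho]\big).$$
The last expectation is nonpositive, because $E_iv=0$ and $\log\rho$ is concave.

At a stable set, (2) with $\xi_i=e$ and all other velocities zero gives
$$\sum_j|y_i-y_j|^{-1}\int_{F_{ij}}((y-y_i)\cdot e)^2dS\le\mu_i .$$
Together with (3) and the Cauchy–Schwarz inequality, this proves (4).

Let $\alpha(x)$ be the Gaussian measure of the section $\{z:(x,z)\in C_i\}$. By the Gaussian isoperimetric inequality [10], the section has Gaussian perimeter at least $\alpha(1-\alpha)/2$. So (4) and the coarea formula give
$$E_i\big[|v\cdot e|\,(1-\alpha(x))\big]\le C.$$
If $v\cdot e>|x_j-x_i|/2$, then $|x-x_j|\le|x-x_i|$. The section is then empty or misses a half-space containing $t_j$, so $1-\alpha(x)\ge\bar\Phi(|t_j|)$. Since $E_i|v\cdot e|=2E_i(v\cdot e)_+$, we obtain (5). ∎

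**Lemma 2.** *If a self-consistent set does not lie in the signal subspace, there are $i\ne j$ with $|t_i|\le C$ and $|y_i-y_j|\le C$. Moreover, $i$ can be chosen so that one of the following holds:*

*(A) $|t_i|\ge1$;*

*(B) $|t_l|<1$ for all $l$, and $\sum_lw_{il}\ge\mu_i/2$.*

**Proof.** Suppose all $|t_l|<1$, and let $i$ maximize $|t_i|$. The first part of (3) gives $\sum_lw_{il}\ge\mu_i/2$. The second then gives a $j$ with $|y_i-y_j|^2\le4p$.

Otherwise let $i$ minimize $|t_i|$ subject to $|t_i|\ge1$. By (3),
$$\mu_i\le\sum_jw_{ij}|y_i-y_j|\le2p\mu_i/\min_{j\neq i}|y_i-y_j|,$$
so some $y_j$ is within $2p$ of $y_i$. If $|t_i|\ge2$, every $y_l$ is at distance at least $|t_i|/4$ from $(x_i,\frac34t_i)$. This point therefore belongs to $C_i$, and (F2) gives $\frac7{32}|t_i|^2\le p$. ∎

Thus a stable set that leaves the signal subspace has two points whose distance is of the order of the noise. The next proof shows that one such pair forces many points.

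**Theorem 3.** *In model (1), suppose that $f$ is positive and twice continuously differentiable, with*
$$\tau^{-2}I\preceq-\nabla^2\log f\preceq K\tau^{-2}I.$$
*There are $c,\eta>0$, depending only on $p$ and $K$, such that for $k\le c(\tau/\sigma)^\eta$ every stable set of $k$ points lies in $\operatorname{span}(M)$.*

**Proof.** Constants may now depend on $K$. Put $T=\tau/\sigma$, which we may assume is at least one. Suppose a stable set leaves the signal subspace. We shall show that $T\le Ck^C$.

*Step 1: the density varies slowly.* Convolution with a normal density gives
$$(2T^2)^{-1}I\preceq-\nabla^2\log g\preceq KT^{-2}I.$$
The first bound is preservation of strong log-concavity [16], and the second follows by differentiating under the integral. By the Brascamp–Lieb inequality [2], in every cell $x$ has covariance at most $2T^2I$ and $z$ has covariance at most $I$.

Place the mode of $g$ at zero. Let $a'<a$ be consecutive values among $0,|x_1|,\dots,|x_k|$, with $a=|x_i|$. The point $(\frac{a+a'}{2a}x_i,t_i)$ belongs to $C_i$, so (F2) gives $(a-a')^2\le16pT^2$. Hence $|x_i|\le CkT$ for all $i$.

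With $L=cT/k$ and $c$ small, it follows that
$$E_i|\nabla\log g|^2\le L^{-2},\qquad |\nabla\log g(x)|\le L^{-1}\quad\text{for }|x-x_i|\le L. \tag{6}$$
We may assume that $L$ exceeds any given constant, since otherwise $T\le Ck$.

*Step 2: cells are round.* Let $s_i$ and $s_i'$ be the largest and smallest standard deviations of $x$ in $C_i$. If $q\ge2$, let $e\perp e'$ be the corresponding directions, and let $\chi$ denote truncation at $\pm As_i'$. Apply the divergence theorem to $|v\cdot e|\,\chi(v\cdot e')\rho\,e'$. By (4) and (6),
$$E_i\big[|v\cdot e|\,1\{|v\cdot e'|<As_i'\}\big]\le As_i'\big(\sqrt{2p}+s_i/L\big).$$
By (F1) and Chebyshev's inequality, the left side is at least $(c-1/A)s_i$. Taking $A=2/c$ gives $s_i'\ge c\min(s_i,L)$. For $q=1$ this bound is trivial.

Now move the origin to the first point of the pair in Lemma 2, and normalize so that $g(0)=1$. The center of $\gamma$ moves by at most $C$. Apply (5) with $y_j$ the origin, or with its partner when $y_i$ is the origin. This gives $s_i'\le C(1+|x_i|)$. Hence, with $\delta_i^2=E_id^2$,
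$$\delta_i\le C(1+s_i')\le C(1+|x_i|)\qquad\text{whenever }|x_i|\le cL. \tag{7}$$

*Step 3: the origin is surrounded at every scale.* Put
$$\psi(y)=\tfrac12(|y|^2-d^2)=\max_i\big(y\cdot y_i-\tfrac12|y_i|^2\big)\ge0 .$$
Note that $|y_\iota|\le2|y|$. We claim that for some $\varepsilon>0$ and $R_1=cL$,
$$\psi(x,0)\ge\varepsilon|x|^2\qquad\text{for }C\le|x|\le R_1. \tag{8}$$
Suppose this fails at $y=(x,0)$, and let $y'=y/2\in C_i$. Then $y\cdot y_i\ge|y_i|^2$, so $|y_i|^2\le2\varepsilon|x|^2$. By (7), $\delta_i\le C(1+\sqrt\varepsilon|x|)$.

By (6) and (F2), $\rho(y')\ge c\sup_{C_i}\rho$. The homothety with center $y'$ and ratio $1/2$ therefore maps $C_i$ into itself and reduces masses by at most a constant factor. So the ball of radius $\delta_i$ about $(y_i+y')/2$ has conditional probability at least $c$ in $C_i$. Chebyshev's inequality gives $|y'-y_i|\le C\delta_i$. This is impossible for small $\varepsilon$ and large $|x|$, which proves (8).

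For general $(x,z)$, use the affine function that attains the maximum at $(x',0)$, where $x'=x\min(1,R_1/|x|)$. It gives $\psi(x,z)\ge|x'|(\varepsilon|x|-2|z|)$ for $|x|\ge C$. On the set $\mathcal K=\{|x|\ge C_1(1+|z|)\}$, with $C_1$ large, we obtain
$$\psi(y)\ge c|y|\min(|y|,L). \tag{9}$$
Since $g(x)\le e^{|x|}$, each fixed power of $1+|y|$ has bounded $P$-integral outside $\mathcal K$.

*Step 4: a weighted identity.* Let $0<\beta\le1/4$, $a=q/2+1-\beta$ and $R=c\beta L$. Constants in this step and the next do not depend on $\beta$. Define
$$\omega(\xi)=\big((1+\xi)^{-a}-R^{-2a}\big)_+,\qquad \Omega(\xi)=-\int_\xi^\infty\omega,\qquad H(\xi)=2\xi\omega(\xi)+q\Omega(\xi),$$
and put
$$\mathcal A=-\int(v\cdot y_\iota)\,\omega(\psi)\,dP .$$
We have $v\cdot y_\iota=2\psi-y\cdot\nabla\psi$. The corresponding expression vanishes for $\psi_0=|y|^2/2$. Integrating by parts in $x$ for both functions and subtracting gives
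$$\mathcal A=\int\Big\{\int_\psi^{\psi_0}\big[H'(\xi)+\omega(\xi)\,x\cdot\nabla\log g\big]d\xi+\omega(\psi)\,z\cdot t_\iota-\omega(\psi_0)|z|^2\Big\}dP. \tag{10}$$
There are no boundary terms, by (9). The complement of $\mathcal K$ contributes at most $C$.

On $\mathcal K$ the integrand vanishes unless $\psi<R^2$. In that case (9) gives $|y|\le CR$ and $1+\psi\ge c|y|^2$. By (6), also $|x\cdot\nabla\log g|\le\beta$ if the constant in $R$ is small. Where $\omega>0$,
$$H'(\xi)=2\beta(1+\xi)^{-a}+2a(1+\xi)^{-a-1}-(q+2)R^{-2a},$$
and els $H'=0$. Since $\psi_0-\psi=d^2/2$ and $d\le|y|$, the integrand in (10) is at most
$$d^2\big(3\beta(1+\psi)^{-a}-R^{-2a}\big)_++C(1+|z|)|y|^{1-2a}.$$
The second term has bounded integral, because $2a-1\ge q+\frac12$. For small $\beta$ the first term vanishes when $|y|\ge R/4$. Hence
$$\mathcal A\le C+C\beta J,\qquad J=\int_{\mathcal K\cap\{|y|\le R/4\}}d^2|y|^{-2a}dP. \tag{11}$$

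*Step 5: self-consistency gives the reverse bound.* On $C_i$ we have $\psi=\psi_i+v\cdot y_i$, where $\psi_i=|y_i|^2/2$. Since $E_iv=0$, we can write $\mathcal A=\sum_i\mathcal A_i$ with
$$\mathcal A_i=\int_{C_i}(v\cdot y_i)\big[\omega(\psi_i)-\omega(\psi_i+v\cdot y_i)\big]dP.$$
Each integrand is nonnegative, because $\omega$ is nonincreasing.

Let $\mathcal I$ index the cells that meet the domain of $J$. For these, $|y_i|\le R/2$. Restricting the integral to $v\cdot y_i<0$ and using (F1) gives
$$\mathcal A_i\ge c\mu_i(1+|y_i|)^{-2a-2}E_i(v\cdot y_i)^2 .$$
Also $E_i(v\cdot y_i)^2\ge\frac12s_i'^2(|y_i|^2-|t_i|^2)-|t_i|^2$. With (7), we conclude that
$$\mathcal A_i\ge\mu_i(1+|y_i|)^{-2a}\big(c\delta_i^2-C(1+|t_i|^2)\big),\qquad i\in\mathcal I. \tag{12}$$
When $|y_i|<1$ this holds simply because $\delta_i\le C$.

The positive terms in (12) sum to at least $cJ$, since $|y|\ge|y_i|/2$ on $C_i$. For the negative terms, at least half of the mass of $C_i$ satisfies both $d\le2\delta_i$ and $|z-t_i|\le2\sqrt p$. By (7), their sum is therefore at most
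$$C\int_{|y|\le CR}(1+|z|^2)(1+|y|)^{-2a}dP\le C.$$
Thus $cJ-C\le\mathcal A\le C+C\beta J$. Fixing $\beta$ small gives $J\le C$.

Finally, on half of the annulus $R/16\le|x|\le R/8$ the distance to $\{x_1,\dots,x_k\}$ is at least $cRk^{-1/q}$. Hence $J\ge cR^{2\beta}k^{-2/q}$. Since $R\ge cT/k$, we get $T\le Ck^{1+1/(q\beta)}$. ∎

For $q=1$ a simpler balance law gives the correct exponent, under log-concavity alone. We return to coordinates in which $\gamma$ is centered at zero. For a self-consistent set define
$$r(x)=\int(d^2-|z|^2)\gamma(z)\,dz=\int\min_i\big[(x-x_i)^2+|t_i|^2-2z\cdot t_i\big]\gamma(z)\,dz,$$
$$Q(a)=2\int|x-x_\iota|\,\big|1\{x<a\}-1\{x_\iota<a\}\big|\,dP,\qquad \nu=r+Q/g .$$

**Lemma 4.** *Let $q=1$. For a self-consistent set, almost everywhere,*
$$\nu'=-Qg'/g^2,\qquad(g\nu)'=rg'. \tag{13}$$
*In particular, $\nu$ is nonincreasing up to the mode of $g$ and nondecreasing after it. If the set is stable and does not lie on the signal line, then $\min\nu\le C$.*

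**Proof.** Self-consistency gives $\int(x-x_\iota)1\{x_\iota<a\}dP=0$. Hence
$$\int_{-\infty}^ar'g=2\int(x-x_\iota)1\{x<a\}dP=-Q(a),$$
and (13) follows.

Take $i,j$ from Lemma 2 and translate so that $x_i=0$. Then $r(0)\le|t_i|^2\le C$, so it remains to prove $Q(0)\le Cg(0)$. After a reflection, $g(x)\le g(0)e^{-\lambda x}$ with $\lambda\ge0$. Note that $|x-x_\iota|\le d\le|x|+|z-t_i|$.

Suppose $\lambda\ge1/8$. For a cell with $x_l\ge0$, the first moment of its part in $\{x<0\}$ is at most that of its part in $\{x>x_l\}$, by self-consistency. Therefore
$$Q(0)\le2\int_{x\ge0}|x-x_\iota|\,dP\le Cg(0).$$

Suppose $\lambda<1/8$. If $|x_\iota|>1$ and $0$ lies between $x$ and $x_\iota$, comparison with $y_i$ gives $2|x|\le|z-t_i|^2$. Such points contribute at most $Cg(0)$ to $Q(0)$, since $g(x)\le g(0)e^{|x|/8}$.

Each cell with $|x_l|\le1$ has $E_l|x-x_l|\le C$. This is (5), with $y_i$ as partner, or with $y_j$ if $l=i$. By Markov's inequality, half of the mass of each such cell lies in $|x|\le C$. Their total mass, and hence their contribution to $Q(0)$, is at most $Cg(0)$. ∎

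For $q=1$, let $\Gamma^0$ be the unique self-consistent set of $k$ points on the signal line [3,21]. It consists of the principal points of the projection $M'X$.

**Theorem 5.** *Let $q=1$, and let $f$ be any log-concave density, with standard deviation $\tau$.*

*(i) There is $c_p>0$ such that for $k\le c_p\tau/\sigma$ the only stable set of $k$ points is $\Gamma^0$.*

*(ii) There is an absolute constant $C$ such that for $k\ge C(1+\tau/\sigma)$ no stable set lies on the signal line.*

**Proof.** Normalize $g$ to be a probability density, with mode $0$ and $\int_0^\infty g\ge1/2$. Its standard deviation is $s=(1+\tau^2/\sigma^2)^{1/2}$. Define $\ell>0$ by $g(\ell)=g(0)/e$. Log-concavity and (F1) show that $\ell$, $s$ and $1/g(0)$ agree up to absolute factors. On $J=[0,\ell/2]$ we have $g\ge g(0)/e$ and $|g'|\le2g(0)/\ell$.

(i) Suppose a stable set leaves the line. Jensen's inequality gives $e^{-r(x)/2}\le\sum_ie^{-(x-x_i)^2/2}$, so
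$$\int e^{-r/2}dx\le\sqrt{2\pi}\,k,\qquad\int r_-\,dx\le2\sqrt{2\pi}\,k. \tag{14}$$
Lemma 4 gives $\nu(0)\le C$. For $x\in J$, (13) and (14) then give
$$g(x)\nu(x)=g(0)\nu(0)+\int_0^xrg'\le Cg(0)(1+k/\ell).$$
If $k\le\ell$, it follows that $r\le\nu\le C$ on $J$, and (14) yields $k\ge c\ell$. So in every case $k\ge c\tau/\sigma$.

Below this bound all stable sets lie on the line and hence equal $\Gamma^0$. A stable set exists because principal points exist.

(ii) By (F1) and (F3), $\Gamma^0$ has univariate error at most $Cs^2/k^2$. If it has $n$ points in $J$, the error is at least $cs^2/(n+2)^2$. So for $k\ge C$ we have $n\ge ck$, and three consecutive points in $J$ lie within $Cs/k$ of each other. The middle one satisfies $\sum_jw_{ij}/\mu_i\ge ck^2/s^2$.

Move this point alone in a unit noise direction. Then (2) equals $\mu_i-\sum_jw_{ij}$, which is negative for $k\ge Cs$. All constants in this part are absolute. ∎

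## 4. The threshold for principal points

In this section $q=1$. The threshold is defined by a problem in which the signal density is constant. For a finite nonempty set $\Gamma\subset\mathbb R^p$ and a bounded interval $I$, put
$$\mathcal E(\Gamma,I)=\int_Ir(x)\,dx,\qquad\mathcal T(\Gamma,I)=\int_I\int|t_\iota|^2\gamma(z)\,dz\,dx .$$
Call $h>0$ *admissible* if, for all $\Gamma$ and $I$,
$$\mathcal E(\Gamma,I)+\frac{h^3}6\#\Gamma-\frac{h^2}4|I|\ge0. \tag{15}$$
Let $h_*$ be the infimum of the admissible numbers, and put $c_*=1/h_*$. This constant depends on nothing but $p$.

The *even arrangement* of $n$ points over $I$ consists of the midpoints of $n$ equal subintervals, placed on the signal line. If $h'=|I|/n$, its energy is $nh'^3/12$. The left side of (15) is then
$$\tfrac n{12}(h'-h)^2(h'+2h). \tag{16}$$
So $h$ is admissible when evenly spaced collinear points are optimal at a price of $h^3/6$ per point.

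**Lemma 6.** *If $h'$ is admissible and $h\ge h'$, the left side of (15) is at least $(1-h'^2/h^2)\,\mathcal T(\Gamma,I)$.*

**Proof.** Put $s=h'/h$ and $\Gamma'=\{(sx_i,s^2t_i)\}$. Assign $(sx,z)$ to the index that is optimal for $(x,z)$ in $\Gamma$. This gives
$$\mathcal E(\Gamma',sI)\le s^3\big[\mathcal E(\Gamma,I)-(1-s^2)\mathcal T(\Gamma,I)\big].$$
Now apply (15) to $h'$, $\Gamma'$ and $sI$. ∎

Condition (15) is closed in $h$. So the admissible numbers form the half-line $[h_*,\infty)$, once we know that $0<h_*<\infty$.

**Proposition 7.** *For every $p\ge2$, we have $2.25<h_*\le2\sqrt{1.35}$. In particular, $0.43<c_*<0.445$.*

**Proof.** Let $N$ be standard normal.

For the lower bound, consider the zigzag $(jb,(-1)^jte)$, $j\in\mathbb Z$. Here $e$ is a unit noise vector, $b=1.62$ and $t=0.729$, so that $b^2/(4t)=0.9$. At height $z\cdot e=N$, the cell of $(0,te)$ is a centered interval of length $b(1+\chi)$, where $\chi$ is $N/0.9$ truncated at $\pm1$. The energy per unit length is
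$$\tfrac{b^2}{12}(1+3E\chi^2)+t^2-2tE[N\chi].$$
Since $E\chi^2<0.55693$ and $E[N\chi]>0.70208$, this is less than $0.092$. For $h=2.25$, however, $h^2/4-h^3/(6b)=0.09375$. A long piece of the zigzag therefore violates (15).

For the upper bound, put $\lambda=h^2/4=1.35$. Bounding a maximum by the sum of the positive parts and integrating in $x$ gives
$$\lambda|I|-\mathcal E(\Gamma,I)\le\tfrac43\sum_iE\big(\lambda-|t_i|^2+2|t_i|N\big)_+^{3/2}.$$
Since $h^3/6=\frac43\lambda^{3/2}$, it suffices to bound each expectation by $\lambda^{3/2}$. Write $s=|t_i|>0$ and $m=(\lambda-s^2)/(2s)$. The bound required is
$$G(m):=E(N+m)_+^{3/2}\le B(m):=\Big(\frac{m+\sqrt{m^2+\lambda}}2\Big)^{3/2}.$$

The ratio $G/B$ tends to $0$ as $m\to-\infty$ and to $1$ as $m\to\infty$. If it exceeds one, it has a maximum. The operator $\mathcal L=\partial_m^2+m\partial_m-\frac32$ annihilates $G$, so $\mathcal LB\ge0$ at that maximum. Direct differentiation shows that $\mathcal LB$ has the sign of
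$$5(\lambda+s^2)-(\lambda+s^2)^2-4\lambda .$$
This forces $m\in[-0.3,1.2]$.

On that interval put $\Lambda=G^{2/3}$. We must check that $4\Lambda(\Lambda-m)\le1.35$. Summing the series
$$G(m)=\frac{e^{-m^2/2}}{\sqrt{2\pi}}\sum_{n\ge0}2^{n/2+1/4}\,\Gamma\big(\tfrac n2+\tfrac54\big)\frac{m^n}{n!},$$
in which $\Gamma$ is the gamma function, gives the following upper bounds.

| $m$ | $-0.3$ | $0$ | $0.2$ | $0.4$ | $0.6$ | $0.8$ | $1.2$ |
|---|---|---|---|---|---|---|---|
| $4\Lambda(\Lambda-m)$ | 1.212 | 1.299 | 1.328 | 1.337 | 1.328 | 1.306 | 1.242 |

The function $\Lambda(m)=\|(N+m)_+\|_{3/2}$ is convex, has slope in $[0,1]$, and exceeds $m_+$. Between neighboring nodes at distance $\Delta$, replace it by its chord. The resulting quadratic exceeds the larger of the two tabulated values by at most $\Delta^2/4$. In each interval the result is below $1.35$. ∎

We now pass to the asymptotic regime. Fix $f$, recall that $\kappa=\int(f/\sup f)^{1/3}$, and let
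$$k\to\infty,\qquad k\sigma/\kappa\to\theta. \tag{17}$$
In the proofs we rescale so that $\sup f=1$, and we keep the normalization $g(x)=Ef(\sigma(x-V_1))\le1$. Constants may depend on $f$ and $\theta$. For $0<\theta<\infty$ put $h_0=1/\theta$.

**Lemma 8.** *Let $0<\theta<\infty$. The smallest gap of $\Gamma^0$ has limit inferior at least $h_0$. Further, let $h'>h_0$. Every subsequence has a further subsequence along which, after suitable translations, $g$ tends locally uniformly to a positive constant and $\Gamma^0$ tends to a lattice with spacing in $[h_0,h')$.*

**Proof.** Let $A$ be a compact interval in the interior of the support of $f$. On $A$ we have $g(s/\sigma)\to f(s)$ uniformly.

Place $(1-\varepsilon)k$ points over $A$ with spacing proportional to $f^{-1/3}$, and use (F3) with the other points for the remaining mass. Letting $A$ increase and then $\varepsilon\to0$ shows that $\Gamma^0$ satisfies
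$$\limsup\ \sigma\!\int rg\le\kappa h_0^2/12 .$$
In particular, its gaps meeting $A/\sigma$ are $o(1/\sigma)$.

Let $\Delta(s)$ be the length of the gap containing $s/\sigma$. A gap of length $\Delta$ contributes $\Delta^3/12$ to $\int r$, and $\int_Ads/\Delta\le\sigma k$. Therefore
$$\limsup\int_A\Big(\frac{f\Delta^2}{12}+\frac{h_0^3}{6\Delta}-\frac{h_0^2f^{1/3}}4\Big)ds\le\frac{h_0^2}4\int_{A^c}f^{1/3}.$$
The integrand is nonnegative and vanishes only at $\Delta=h_0f^{-1/3}$. Since $A$ is arbitrary, $\Delta\to h_0f^{-1/3}$ locally in measure on the support.

At the midpoint $m_l$ of a gap of length $\Delta_l$ we have $Q=0$ and $\nu=\Delta_l^2/4$. By (13) and $r\ge0$, the function $\nu$ is smallest at the mode and $g\nu$ is largest there. Since $g\le1$,
$$\min_l\Delta_l^2\ge\max_lg(m_l)\Delta_l^2 .$$
Taking gaps where $f$ is close to one proves the first assertion.

By Lemma 4 the gaps first decrease and then increase. Convergence in measure therefore bounds all gaps near $s/\sigma$ by $h_0f(s)^{-1/3}+o(1)$, for each interior point $s$. Choose $s$ so that $h_0f(s)^{-1/3}<h'$. Any local limit there is self-consistent for a constant density, so its gaps are equal. ∎

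**Theorem 9.** *Let $q=1$, let $f$ be log-concave, and assume (17) with $\theta\in[0,\infty]$. The following hold for all sufficiently large $k$.*

*(i) If $\theta<c_*$ and $f$ is continuous on $\mathbb R$, then $\Gamma^0$ is the only set of $k$ principal points.*

*(ii) If $\theta>c_*$, no set of $k$ principal points lies on the signal line.*

*(iii) $\Gamma^0$ is a strict local minimum if $\theta<1/2$, and is not a local minimum if $\theta>1/2$.*

**Proof.** Theorem 5 covers $\theta=0$ and $\theta=\infty$, so let $0<\theta<\infty$. We prove the parts in reverse order and pass to subsequences freely.

*Proof of (iii).* Let the points of $\Gamma^0$, in increasing order, move with velocities $(\xi_l,\zeta_l)$. Then (2) becomes
$$\sum_l\mu_l(\xi_l^2+|\zeta_l|^2)-\sum_lw_{l,l+1}\Big[\frac{\Delta_l^2}4(\xi_l+\xi_{l+1})^2+|\zeta_l-\zeta_{l+1}|^2\Big].$$
The one-dimensional version of (3) reads $\sum_jw_{lj}(x_l-x_j)^2<2\mu_l$. It is strict because $\log g$ is not affine on any interval. The form is therefore positive definite if all gaps are at least $2$. By Lemma 8 this holds when $\theta<1/2$.

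If $\theta>1/2$, Lemma 8 gives a limiting lattice with spacing $h<2$. Move $n$ consecutive points in alternating unit noise directions. The form tends to a positive multiple of $nh-(4n-2)/h$, which is negative for large $n$.

*Proof of (ii).* Lemma 8 gives a limiting lattice with spacing $h<h_*$. Choose $\Gamma$ and $I$ violating (15). Take $n$ consecutive lattice cells. Serve an initial interval of length $|I|$ by a translate of $\Gamma$, and serve the rest by the even arrangement of $n-\#\Gamma$ points.

The expression (16) for the second part is $O(1/n)$. So for large fixed $n$ this replacement strictly lowers the limiting energy. It then also improves $\Gamma^0$ for large $k$.

*Proof of (i).* Suppose that sets $\Gamma_k$ of principal points leave the line along a subsequence. As $f$ is now uniformly continuous, $\sup_x|g(x)-f(\sigma x)|\to0$. Energy will mean $\int d^2dP$.

*Step 1: elementary bounds.* The region $\{f(\sigma x)\ge\frac12,\ |z|\le1\}$ has volume at least $ck$. For any set of at most $k$ points, it thus contains a point at distance at least $c$ from the set. Adding that point lowers the energy by at least $c$. Consequently,
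$$\text{every set of }k-N\text{ points has energy at least }cN\text{ above the optimum.} \tag{18}$$

Take $i,j$ from Lemma 2. By (5), $E_i|x-x_i|\le C$, so $\mu_i\le Cg(x_i)+o(1)$. Deleting $y_i$ costs at most $\mu_i|y_i-y_j|^2\le C\mu_i$. By (18), $g(x_i)$ stays bounded away from zero.

The deletion costs at most $C$, so moving $y_i$ into a large hole would be an improvement. Hence for each $b_0>0$ there is $R_0$ such that, for large $k$,
$$d(x,0)\le R_0\qquad\text{whenever }g(x)\ge b_0. \tag{19}$$

*Step 2: local limits.* Translate $\Gamma_k$ by abscissae at which $g\to b>b_0$, and fix a bounded interval $I$. By (19) there are points $y^\pm$ of $\Gamma_k$ that stay bounded and lie at least one unit to the left and to the right of $I$.

Suppose $(x,z)$ is closer to some point over $I$ than to both $y^\pm$. Then $|x|\le C_I(1+|z|^2)$. So a change of the points over $I$ alters $d^2$ only on this region, and by at most $|y-y^+|^2$. This bound is integrable against $\gamma(z)\,dx\,dz$.

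By (18), the number of points over $I$ is therefore bounded. Along a subsequence the translates converge locally to a set $\Gamma$ that has finitely many points over each bounded interval and satisfies $d(x,0)\le R_0$ for all $x$. Two points cannot merge in the limit, again by (18).

From now on the ends of intervals avoid the abscissae of $\Gamma$. By dominated convergence, a replacement of the points over $I$ changes the energy of $\Gamma_k$ by $b\delta+o(1)$. Here $\delta$ is the corresponding change for $\Gamma$ under the measure $\gamma(z)\,dx\,dz$.

Let $\Gamma_I$ be the set of the $n_I$ points of $\Gamma$ over $I$, where $|I|\ge4R_0$. Let $\partial(I)$ be the increase in energy when the strip over $I$ may use only $\Gamma_I$, and its complement only $\Gamma\setminus\Gamma_I$. The integrand is at most $(3R_0+|z|)^2$, and it vanishes unless $x$ is within $R_0+|z|$ of an end of $I$. Thus $\partial(I)\le B_0$, with $B_0$ depending only on $R_0$ and $p$.

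Replace $\Gamma_I$ by the even arrangement of $n$ points, and suppose $h=|I|/n\ge h_*$. Lemma 6 gives
$$\delta\le\frac{h^3}6(n_I-n)-\Big(1-\frac{h_*^2}{h^2}\Big)\mathcal T(\Gamma_I,I)+\partial(I). \tag{20}$$

*Step 3: no long interval is overcrowded.* Let $\Gamma$ be a local limit at $x_i$. Choose $h_*<h_1<h_2<h_3<h_4<h_0$. Then choose $b_0<b$ so small that $\int_{f\ge2b_0}f^{1/3}>\kappa h_4/h_0$. We claim that
$$n_I\le|I|/h_1\qquad\text{for all sufficiently long }I. \tag{21}$$
Otherwise take $n=\lceil|I|/h_2\rceil$ in (20). This frees $N=n_I-n\ge c|I|$ points, at a cost of at most $h_2^3N/6+B_0+o(1)$.

Divide $\{f(\sigma x)\ge2b_0\}$ into intervals of a fixed length, and discard those within $\sigma^{-1/2}$ of $x_i$. By (17) and the choice of $b_0$, some remaining interval $J$ carries at most $|J|g_J^{1/3}/h_4$ points, where $g_J$ is the value at its center. Take a local limit there, with $g_J\to b'\geq 2b_0$.

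If the fixed length is large compared with $N$, the even arrangement over $J$ with $N$ additional points has spacing at least $h_3b'^{-1/3}$. By (20), this second replacement gains at least $h_3^3N/6-B_0-o(1)$. For large $N$ the two replacements together improve $\Gamma_k$ without increasing the number of points. This proves (21).

*Step 4: the limit is a lattice on the line.* Apply (20) with $n=n_I$. Optimality gives $\delta\ge0$, so for long $I$,
$$(1-h_*^2/h_1^2)\,\mathcal T(\Gamma_I,I)\le\partial(I)\le B_0. \tag{22}$$
Cells only grow when other points are removed. Letting $I$ increase to $\mathbb R$ shows that
$$\mathcal T_\infty=\iint|t_\iota|^2\gamma(z)\,dz\,dx$$
is finite for $\Gamma$.

Every limit of translates of $\Gamma$ towards $+\infty$ or $-\infty$ therefore lies on the signal line. It is locally finite by (21). Cutting such a limit midway between two consecutive points costs nothing. By dominated convergence, there are intervals $I$ increasing to $\mathbb R$ with $\partial(I)\to0$. Now (22) gives $\mathcal T_\infty=0$.

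So $\Gamma$ lies on the line. Moving a single point cannot improve it, so it is a lattice. By (21), its spacing satisfies $h\ge h_1>2$.

*Step 5: contradiction.* Case (A) of Lemma 2 is impossible, since $y_i$ would converge to a point off the line.

In case (B) no points escape in the noise directions. Hence $\mu_i\to bh$, and $w_{il}\to b/h$ for each of the two lattice neighbors. For every other point at bounded distance, $w_{il}\to0$. By (3), points at distance more than $A$ contribute at most $2p\mu_i/A^2$ in total. Thus
$$\sum_lw_{il}/\mu_i\to2/h^2<1/2,$$
which contradicts (B). ∎

For $c_*<\theta<1/2$, parts (ii) and (iii) show that $\Gamma^0$ is a strict local minimum but not a global one. A check of second derivatives therefore cannot certify that principal points are collinear.

## 5. Normal and skew-normal examples

The first example answers the question arising from Flury's computations, for large $k$ and with the constant determined to within about three percent.

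**Corollary 10.** *Let $X\sim N_p(0,\operatorname{diag}(\lambda^2,1,\dots,1))$ with $p\ge2$ and $\lambda>1$. Let $k\to\infty$ and $\lambda/k\to a$, and put*
$$a_*=\frac1{c_*\sqrt{6\pi}}\in(0.518,\ 0.536).$$
*The principal points are eventually collinear if $a>a_*$, and eventually not collinear if $a<a_*$. The self-consistent set on the major axis is eventually stable if $a>2/\sqrt{6\pi}\approx0.461$, and eventually unstable if $a<2/\sqrt{6\pi}$.*

**Proof.** This is (1) with $\sigma=1$ and $u\sim N(0,\lambda^2-1)$, so $\kappa=\sqrt{6\pi(\lambda^2-1)}$. Rescale so that $u$ is standard normal and apply Theorem 9. Collinear principal points must lie on the major axis [19]. ∎

The second example settles, up to a constant factor, when the hypothesis of Proposition 6 in [20] holds.

**Corollary 11.** *Let $X=V+\lambda|U|$ be skew-normal [1], where $\lambda\in\mathbb R^p\setminus\{0\}$, $p\ge2$, and $V\sim N_p(0,I)$ and $U\sim N(0,1)$ are independent. There is $c_p>0$ such that for $k\le c_p|\lambda|$ the $k$-means criterion has only one local minimum up to relabeling, and it lies on the line spanned by $\lambda$. If $k\ge0.97|\lambda|$ and $k$ is sufficiently large, no set of $k$ principal points lies on that line.*

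**Proof.** The half-normal variable $u=|\lambda||U|$ is log-concave, with $\tau=|\lambda|\sqrt{1-2/\pi}$ and $\kappa=|\lambda|\sqrt{3\pi/2}$. Apply Theorem 5(i) and Theorem 9(ii), noting that $0.445\sqrt{3\pi/2}<0.97$. ∎

## 6. Discussion

The results replace an assumption about the unknown optimum by a condition on $k$ and the signal-to-noise ratio. In the range of Theorems 3 and 5(i), the noise coordinates of every center vanish exactly at every local minimum. For a one-dimensional signal, Theorem 9 also exhibits a range in which a search confined to the signal line returns a spurious local minimum.

Several limitations remain. We assume normal noise and a log-concave signal, whereas the conditional theorems of [12,20] allow general spherical noise. The exponent in Theorem 3 is not claimed to be optimal, and the constants in Theorems 3 and 5(i) depend on $p$. Theorem 9(i) requires a continuous mixing density. It does not cover the skew-normal case, where an edge effect could move points off the line earlier.

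Finally, we have bounded $c_*$ but not evaluated it. We conjecture that it is determined by the best planar zigzag, as in the proof of Proposition 7, and hence is the same in all dimensions.
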